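# The Exact Message Width of Smooth Anonymous Gossip for Quadratic Programs, Saddle Points, and Monotone Linear Equations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **How many real numbers must a node send per gossip when nothing is known about the order in which nodes will meet? We answer this question for deterministic, anonymous, time-invariant, continuously differentiable protocols with arbitrary finite private memory. The protocols must start at rest, settle linearly under every eventually periodic schedule, and reach the exact solution when that schedule is connected. With $n$ unknowns and sufficiently many nodes, the minimum is $n-m$ for strongly convex quadratic programs with $m$ identical linear equality constraints. It is $n+m(n-m)$ when the constraints, in echelon form, are sums of private terms; $n+n_1n_2$ for strongly convex-concave quadratic saddle-point problems with $n_1+n_2=n$ unknowns; and $n(n+1)/2$ for strongly monotone linear equations. The lower bounds hold even if the number of nodes is known and the data are arbitrarily close to those of an averaging problem. Given a lower bound on the modulus of convexity or monotonicity, they are attained by a protocol that uses no knowledge of the network and converges under every connected schedule.**

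## I. Introduction

Estimation, constrained optimization, and equilibrium computation over a network often reduce to a system

$$\sum_{i=1}^N (M_ix-c_i)=0, \tag{1}$$

in which only node $i$ knows $M_i$ and $c_i$. The matrices are symmetric and positive definite in quadratic minimization. They lose this structure in games, in saddle-point problems, and in Karush-Kuhn-Tucker (KKT) systems.

Linearly convergent methods for time-varying networks fall roughly into two families. Those in the first are tuned to the timing of the network. Gradient tracking [4] is analyzed with a stepsize that depends on a bound on the time needed for the links to form a connected graph. The method of Kovalev et al. [5] for strongly monotone variational inequalities uses such a bound to set the number of gossip rounds per iteration. Both send $O(n)$ numbers per message.

Methods in the second family need no such bound. They rely on a conserved sum, and they aim to converge whenever the links that are used infinitely often form a connected graph [3]. Lu, Tang, Regier, and Bow [1] introduced Pairwise Equalizing (PE) for minimization on this principle. Nikookhoy, Lu, and Tang [2] extended it to KKT systems, provided that all nodes have identical constraints. PE exchanges functions, but the dual gradient methods of Wu and Lu [6] exchange only estimates. Any invertible system (1) can also be solved in this family by averaging the $M_i$'s and $c_i$'s, as Xiao, Boyd, and Lall [7] do for least squares. That costs $n^2+n$ numbers per message.

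This raises the question of how far the approach of [2] extends. Can one drop the identical constraints, or pass from minimization to games, while keeping both short messages and independence of timing?

In this paper, we show that one cannot, within the model of Section II, and we find the exact cost. Call the number of reals that a node sends per gossip the *width* of a protocol. For large $N$, the least possible width $d^*$ is as follows.

| Class | Problem | $d^*$ |
|---|---|---|
| 1 | Quadratic program, $m$ identical equality constraints | $n-m$ |
| 2 | Quadratic program, $m$ summed private equality constraints | $n+m(n-m)$ |
| 3 | Quadratic saddle point, $n=n_1+n_2$ | $n+n_1n_2$ |
| 4 | Strongly monotone linear equations | $n(n+1)/2$ |

The main contribution is the lower bound. It does not assume that the protocol is linear, uses only first-order information, or conserves anything. We show that a protocol of width below $d^*$ must confuse two nodes whose data are rotated in opposite directions. Exactness then forces its linearization to contain a weighted averaging process with *complex* weights, which a periodic schedule destabilizes.

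Known lower bounds for these problems over networks count rounds or oracle calls [5], [8]. Measuring communication by the dimension of smooth messages goes back to mechanism design [9] and to Abelson [10]. The results closest in spirit to ours are those of Saari and Simon [11] and Jordan [12], who show that a price adjustment that is stable at every regular equilibrium needs extensive Jacobian information. Their obstruction comes from Jacobians with arbitrary spectra. Ours persists for matrices arbitrarily close to the identity, and comes from the order of the gossips.

Section II defines the problems and the protocols. Section III constructs a protocol of width $d^*$, and Section IV proves that it converges. Section V proves the lower bound, and Section VI concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $D$ denotes the derivative, and $\mathrm{i}=\sqrt{-1}$.

## II. Problem Formulation

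Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. At each time $k=1,2,\dots$, one pair $u(k)\subset\mathcal V$ gossips while the other nodes are idle. The topology may vary arbitrarily, so any sequence $(u(k))$ may occur. We call this sequence the *schedule*. Let $\mathcal E_\infty$ be the set of pairs that occur infinitely often. The schedule is *connected* if the graph $(\mathcal V,\mathcal E_\infty)$ is connected.

Node $i$ holds data $\theta_i$, and the nodes seek $x^*\in\mathbb R^n$. We consider four classes, in which $P_i$ and $R_i$ are symmetric matrices with $P_i,R_i\succ\frac12I$.

1) The data are $\theta_i=(P_i,c_i)$, and $x^*$ minimizes $\sum_i(\frac12x^TP_ix-c_i^Tx)$ over a fixed affine subspace $\Omega$ of codimension $m<n$ known to all nodes. After a translation, $0\in\Omega$.

2) The data are $\theta_i=(P_i,c_i,X_i,b_i)$ with $X_i\in\mathbb R^{m\times(n-m)}$ and $1\le m<n$. The point $x^*$ minimizes the same objective subject to $\sum_i([\,I\ \ X_i\,]x-b_i)=0$.

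3) The data are $\theta_i=(K_i,c_i)$, where $K_i=\begin{bmatrix}P_i&X_i^T\\X_i&-R_i\end{bmatrix}$ has diagonal blocks of sizes $n_1,n_2\ge1$. The point $x^*$ is the saddle point of $\sum_i(\frac12x^TK_ix-c_i^Tx)$.

4) The data are $\theta_i=(M_i,c_i)$ with $M_i+M_i^T\succ I$ and $n\ge2$, and $x^*$ solves (1).

Any known positive modulus can be rescaled to the value $\frac12$ used here. Class 2 arises when the equality constraint functions in the local Lagrangians of [2] are allowed to differ between nodes. In each class, the data range over an open convex set $\Theta$, and $x^*=\chi(\bar\theta)$ for a smooth map $\chi$. A bar denotes the average over the nodes.

**Definition 1.** A *protocol of width $d$* consists of an open set $\mathcal S$ in a Euclidean space of any dimension, and continuously differentiable maps

$$\iota:\Theta\to\mathcal S,\qquad o:\mathcal S\to\mathbb R^n,\qquad U:\mathcal S\times\mathbb R^d\to\mathcal S,\qquad g_\ell:\mathcal S\times\mathbb R^{\ell-1}\to\mathbb R\quad(1\le\ell\le d).$$

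Node $i$ starts in state $s_i(0)=\iota(\theta_i)$ and outputs $o(s_i(k))$. When nodes $i$ and $j$ gossip, they exchange $d$ numbers in each direction. The $\ell$th number sent by node $i$ is

$$z_i^{(\ell)}=g_\ell(s_i,z_j^{(1)},\dots,z_j^{(\ell-1)}),$$

and symmetrically for node $j$. They then set $s_i\leftarrow U(s_i,z_j)$ and $s_j\leftarrow U(s_j,z_i)$.

Thus a gossip may involve several rounds of interaction, and a state may contain the node's data. Let $g(s)\in\mathbb R^d$ be the message sent when both nodes are in state $s$, and let $\mathbf s(k)$ stack all the states.

**Definition 2.** A protocol *solves* a class on $N$ nodes if it has the following three properties.

1) *Rest.* $U(\iota(\theta),g(\iota(\theta)))=\iota(\theta)$ for all $\theta$.

2) *Settling.* Take any schedule that is periodic after some time $k_0$, and any compact set of data vectors. There are $C$ and $\rho<1$ such that, for all those data, $\mathbf s(k)$ has a limit and
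$$\|\mathbf s(k)-\mathbf s(\infty)\|\le C\rho^{k-k_0}\|\mathbf s(k_0)-\mathbf s(\infty)\|,\qquad k\ge k_0. \tag{2}$$

3) *Exactness.* If such a schedule is connected, then $o(s_i(k))\to x^*$ for all $i$.

*Remark 1.* Rest says that two fresh nodes with equal data have nothing to correct. It is the usual effect of starting from the local solution, as PE does. Settling also applies to disconnected schedules, so a group that is cut off must come to rest. The constants in (2) may depend on the schedule, and the protocol may depend on $N$. Identifiers, randomization, clocks that never stop, and discontinuous encodings are outside the model.

Our goal is to find the least width of a protocol that solves each class.

## III. Cascaded Elimination

We first reduce each class to a short sequence of symmetric positive definite systems.

**Definition 3.** A *cascade of size $d$* splits a vector $z\in\mathbb R^d$ into blocks $z^1,\dots,z^L$. For each $\ell$, it specifies a symmetric matrix $H^\ell(\theta,z^{<\ell})\succeq\frac12I$ and a vector $h^\ell(\theta,z^{<\ell})$, both smooth in the data and the earlier blocks. It *represents* a class if $x^*$ is a fixed smooth function of the unique solution of

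$$\sum_{i\in\mathcal V}\big(H^\ell(\theta_i,z^{<\ell})\,z^\ell-h^\ell(\theta_i,z^{<\ell})\big)=0,\qquad \ell=1,\dots,L. \tag{3}$$

**Proposition 1.** *Each of the four classes is represented by a cascade of size $d^*$.*

*Proof.* We give the terms $H$ and $h$ of node $i$ for each block.

*Class 1.* Write $x=Vz$, where the columns of $V$ are an orthonormal basis of $\Omega$. Take $H=V^TP_iV$ and $h=V^Tc_i$.

*Class 2.* The first two blocks compute $\bar X$ and $\bar b$, with $H=I$ and with $h=X_i$ and $h=b_i$, respectively. Form $V=\begin{bmatrix}-z^1\\ I\end{bmatrix}$ and $x_0=\begin{bmatrix}z^2\\0\end{bmatrix}$, and write $x=x_0+Vz^3$. The last block has $H=V^TP_iV\succeq\frac12I$ and $h=V^T(c_i-P_ix_0)$. The size is $m(n-m)+m+(n-m)$.

*Class 3.* Split $x=(x',x'')$ and $c_i=(c_i',c_i'')$. The first block is the $n_1\times n_2$ matrix $Y$ satisfying $\sum_i(P_iY+X_i^T)=0$. Multiplying $\bar Kx=\bar c$ on the left by $[\,Y^T\ \ I\,]$ gives
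$$(\bar R+Y^T\bar PY)x''=-Y^T\bar c'-\bar c''.$$
So the second block is $x''$, with $H=R_i+Y^TP_iY$ and $h=-Y^Tc_i'-c_i''$. The third is $x'$, with $H=P_i$ and $h=c_i'-X_i^Tx''$.

*Class 4.* We use one-sided conjugate directions [13]. For $j=1,\dots,n$, start from the unit vector $v=e_j$. For $l=1,\dots,j-1$ in turn, introduce a scalar block $\alpha_{jl}$ with $H=v_l^TM_iv_l$ and $h=v^TM_iv_l$, and replace $v$ by $v-\alpha_{jl}v_l$. Call the final vector $v_j$.

The $l$th entry of $v_l$ is $1$ for all values of the blocks, so $H\ge\frac12$. At the solution of (3), induction gives $v_j^T\bar Mv_l=0$ for $l<j$. Hence $x^*=\sum_j\xi_jv_j$, where the scalar blocks $\xi_n,\dots,\xi_1$ have
$$H=v_j^TM_iv_j,\qquad h=v_j^Tc_i-\sum_{l>j}\xi_l\,v_j^TM_iv_l.$$
The size is $n(n-1)/2+n$. ☐

To solve (3), node $i$ keeps a residual $y_i\in\mathbb R^d$ and computes its estimate $z_i$, block by block, from

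$$H^\ell(\theta_i,z_i^{<\ell})\,z_i^\ell=h^\ell(\theta_i,z_i^{<\ell})+y_i^\ell. \tag{4}$$

If the residuals sum to zero and the estimates agree, then (3) holds. These are the conservation and dissipation conditions of [1], [2]. We pursue them with a dual gradient step [6], applied to all blocks at once.

**Algorithm 1** (Cascaded Elimination, CE).

*Initialization:*

1) Every node $i$ sets $y_i\leftarrow0$ and computes $z_i$ from (4).

*Operation:* When nodes $i$ and $j$ gossip:

2) They exchange $z_i$ and $z_j$.
3) They set $y_i\leftarrow y_i+\frac14(z_j-z_i)$ and $y_j\leftarrow y_j+\frac14(z_i-z_j)$.
4) Each recomputes its estimate from (4) and outputs the corresponding $x$. ■

CE is a protocol of width $d$ with state $(\theta_i,y_i)$, and it has the rest property.

## IV. Convergence Analysis

Errors in earlier blocks disturb later ones. Under an arbitrary schedule these errors need not be summable in time, so we need a bound that depends only on their amplitude. We derive it from a finite-length property of the kind proved in [14], [15], whose short proof we include.

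**Lemma 1.** *Let $\mathcal Q$ be a finite set of symmetric matrices with $0\preceq Q\preceq I$, and let $\mathcal K$ be their common kernel. There are $\Gamma$ and $\beta<1$ such that every sequence $w(k)=(I-Q(k))w(k-1)$ with $Q(k)\in\mathcal Q$ satisfies*

$$\sum_k\|Q(k)w(k-1)\|\le\Gamma\|w(0)\|,\qquad \|w(k)-w(0)\|^2\le\Gamma^2\big(\|w(0)\|^2-\|w(k)\|^2\big). \tag{5}$$

*Moreover, any product that uses every member of $\mathcal Q$ has norm at most $\beta$ on $\mathcal K^\perp$.*

*Proof.* We use induction on $|\mathcal Q|$, the empty case being trivial. Let $\Gamma'$ work for all proper subsets of $\mathcal Q$. The component of $w$ in $\mathcal K$ is constant, so we may assume $w\in\mathcal K^\perp$. There $\|w\|\le c\max_Q\|Qw\|$ for some $c$. Each step lowers $\|w\|^2$ by at least $\|Qw\|^2$.

Call a stretch of steps *complete* if it uses all of $\mathcal Q$. Suppose that a complete stretch starts at $w$ and lowers the squared norm by $\delta^2$. Just before the first use of a given $Q$, only a proper subset has been used. The state $w'$ at that time therefore satisfies $\|w'-w\|\le\Gamma'\delta$ and $\|Qw'\|\le\delta$. Hence $\|w\|\le c(1+\Gamma')\delta$.

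This gives $\beta$. Since norms do not increase, it also gives the second inequality in (5) for complete stretches. Incomplete stretches are covered by the induction hypothesis.

For the first inequality, cut the sequence into minimal complete stretches and possibly an incomplete tail. Each piece contributes at most $\Gamma'+1$ times its initial norm, and these norms decay geometrically. ☐

**Lemma 2.** *In the setting of Lemma 1, let $w(k)=(I-Q(k))w(k-1)+Q(k)\nu(k)$, and let $\Psi(T,k)=(I-Q(T))\cdots(I-Q(k+1))$. Then*

$$\|w(T)-\Psi(T,K)w(K)\|\le\Gamma\max_{K<k\le T}\|\nu(k)\|. \tag{6}$$

*Proof.* The inner product of $w(T)-\Psi(T,K)w(K)$ with a unit vector $v$ is $\sum_k\nu(k)^TQ(k)\Psi(T,k)^Tv$. Apply the first inequality in (5) to the reversed sequence of matrices, started at $v$. ☐

**Theorem 1.** *For each class and every $N\ge2$, CE with the cascade of Proposition 1 has width $d^*$ and solves the class. Moreover, all outputs converge to $x^*$ under every connected schedule, periodic or not.*

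*Proof.* Fix a schedule and a time $k_0$ after which only pairs in $\mathcal E_\infty$ gossip. The components of $(\mathcal V,\mathcal E_\infty)$ then evolve separately, so consider one of them. Its sum of residuals is constant from time $k_0$ on, and is zero if the schedule is connected.

Let $z_*$ solve (3) on this component, with that sum as the right-hand side. Let $y_{i*}$ be the residual that gives $z_i=z_*$ in (4). We prove that $y_i^\ell\to y_{i*}^\ell$, and hence that $z_i^\ell\to z_*^\ell$, by induction on $\ell$.

Put $H_i=H^\ell(\theta_i,z_*^{<\ell})$ and $w_i=H_i^{-1/2}(y_i^\ell-y_{i*}^\ell)$. Define $\nu_i$ by
$$z_i^\ell-z_*^\ell=H_i^{-1/2}(w_i-\nu_i).$$
By (4) and smoothness,

$$\|\nu\|\le C\eta\,(1+\|w\|),\qquad \eta=\max_i\|z_i^{<\ell}-z_*^{<\ell}\|, \tag{7}$$

and $\eta\to0$ by the induction hypothesis. For $\ell=1$ we have $\nu=0$.

A gossip on $e=\{i,j\}$ replaces $w$ by $(I-Q_e)w+Q_e\nu$, where
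$$Q_e=\tfrac14H^{-1/2}\Delta_e^T\Delta_eH^{-1/2},\qquad H=\operatorname{diag}(H_i),\qquad \Delta_ez=z_i-z_j.$$
Since $H\succeq\frac12I$, we have $0\preceq Q_e\preceq I$. Also $\sum_iH_i^{1/2}w_i=0$, which says that $w$ is orthogonal to the common kernel of the $Q_e$'s. By Lemma 1, $\Psi(T,K)w(K)\to0$ as $T\to\infty$ for each $K\ge k_0$.

Choose $K$ so large that $\Gamma C\eta\le\frac12$ from then on. By (6) and (7), the maximum $W$ of $\|w\|$ over $[K,T]$ satisfies $W\le\|w(K)\|+\frac12(1+W)$. So $w$ is bounded and $\nu\to0$. Applying (6) with larger and larger $K$ gives $w\to0$. This proves convergence under every schedule, and convergence to $x^*$ under connected ones.

It remains to prove (2). Let the schedule be periodic after $k_0$, and let the data range over a compact set. Then $\mathbf s(k_0)$, $z_*$, and $H$ also range over compact sets. The product over one period has norm less than $1$ on $\mathcal K^\perp$, and this holds uniformly by continuity.

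Suppose inductively that $\eta(k)\le C\rho^{k-k_0}\|\mathbf s(k_0)-\mathbf s(\infty)\|$, with uniform constants. Each step increases $\|w\|$ by at most $\|\nu\|$, so (7) bounds $w$ uniformly. Thus $\nu$ obeys a bound of the same form as $\eta$. By variation of constants so does $w$, with a larger $\rho<1$, and then so does $z_i^\ell-z_*^\ell$. Induction on $\ell$ gives (2). ☐

## V. Lower Bound

The mechanism is easiest to see in an example. Identify $\mathbb R^2$ with $\mathbb C$. Give the hub of a star the coefficient $M=1+\mathrm ir$, where $r>0$, and give each of its $q$ leaves $M=1$. Let the hub visit the leaves cyclically, and let each pair equalize its estimates while conserving $\sum_iM_ix_i$, as PE would. The successive values of the hub obey
$$x(k)=\gamma x(k-1)+(1-\gamma)x(k-q),\qquad \gamma=\frac{1+\mathrm ir}{2+\mathrm ir}.$$
The next lemma shows that this recursion is unstable for large $q$.

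**Lemma 3.** *Let $\gamma$ be nonreal with $|\gamma|<1$. For all large $q$, the equation $\lambda^q=\gamma\lambda^{q-1}+1-\gamma$ has a root with $|\lambda|>1$.*

*Proof.* The equation reads $\lambda^q=f(\lambda)$, where $f(\lambda)=(1-\gamma)/(1-\gamma/\lambda)$. At $\lambda_0=\gamma/|\gamma|$ we have $|f|=|1-\gamma|/(1-|\gamma|)>1$. Choose a closed disk about $\lambda_0$ on which $|f|>1$ and $f$ has a continuous logarithm. Let $\omega$ be a $q$th root of unity nearest to $\lambda_0$. For large $q$, the map $\lambda\mapsto\omega\exp(q^{-1}\log f(\lambda))$ sends the disk into itself. By Brouwer's theorem it has a fixed point, which is the required root. ☐

We now show that this instability is hidden inside every protocol that is too narrow.

### A. The Hard Data

In each class we define data $\theta(A,x)$ whose solution is $\chi(\theta(A,x))=x$.

1) Take $A=0$, $x\in\Omega$, $P=I$, and $c=x$.
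2) Take $A\in\mathbb R^{m\times(n-m)}$, $P=I$, $X=A$, $c=x$, and $b=[\,I\ \ A\,]x$.
3) Take $A\in\mathbb R^{n_2\times n_1}$, $P=I$, $R=I$, $X=A$, and $c=Kx$.
4) Take $A=-A^T$, $M=I+A$, and $c=Mx$.

In each case, the pairs $(A,x)$ form a vector space of dimension $d^*$.

In Classes 2–4, let $\|A\|=r>0$, and let $w$ be a unit vector with $A^TAw=r^2w$. Put $v=(0,w)$, $v=(w,0)$, and $v=w$, respectively. Let $\delta$ be the data direction that changes $c$ by $v$ and changes nothing else. Then

$$v^TD\chi(\theta(\tau A,0))\,\delta=w^T(I+\tau^2A^TA)^{-1}w=\frac1{1+r^2\tau^2}. \tag{8}$$

Indeed, in Class 2 the derivative with respect to $c$ is the orthogonal projection onto the range of $\begin{bmatrix}-\tau A\\I\end{bmatrix}$. In Class 3 it is $K^{-1}$, whose upper left block is $(I+\tau^2A^TA)^{-1}$. In Class 4 it is $(I+\tau A)^{-1}$, whose symmetric part is that same matrix. What matters is that (8) has nonreal poles in $\tau$.

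**Proposition 2.** *For each $r>0$ there is an $N_1(r)$ with the following property. In Class 2, 3, or 4, let $\|A\|=r$, $\theta_a=\theta(A,0)$, and $\theta_b=\theta(-A,0)$. Suppose that a protocol of width $d$ solves the class on $N\ge\max\{N_1(r),2d+8\}$ nodes, at least for data in an open set containing $\theta_a$ and $\theta_b$. Then $g(\iota(\theta_a))\ne g(\iota(\theta_b))$.*

Sections V-B to V-D prove this by contradiction, so assume there that the two messages are equal. Induction on $\ell$ in Definition 1 shows that nodes in states $s_a=\iota(\theta_a)$ and $s_b=\iota(\theta_b)$ also send this message to each other. By the rest property, any network made of these two *types* stays in its initial state.

### B. Linearization

Append the data to the state as a component that never changes, and let $\pi$ extract that component. This affects no hypothesis.

Consider a network with $p$ nodes of type $a$ and $N-p$ of type $b$, where $3\le p\le N-3$. Let $t_i$ be the type of node $i$. The average data are
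$$\theta(\tau A,0),\qquad \tau=2p/N-1.$$
For $t\in\{a,b\}$, put $J_t=D\iota(\theta_t)$, $O_t=Do(s_t)$, and $G_t=Dg(s_t)$. Let $S_t$ be the derivative of $s\mapsto U(s,g(s))$ at $s_t$. The rest property gives $S_tJ_t=J_t$.

Let $\sigma_i$ be a first-order perturbation of the state of node $i$, and put $\zeta_i=G_{t_i}\sigma_i$. In a gossip between node $i$ of type $t$ and node $j$ of type $t'$, the perturbations of the messages satisfy
$$z_i-\zeta_i=L_t(z_j-\zeta_i),\qquad z_j-\zeta_j=L_{t'}(z_i-\zeta_j).$$
Here $L_t$ is the strictly lower triangular derivative of the sent numbers with respect to the received ones. Solving gives $z_j-\zeta_i=(I-L_{t'}L_t)^{-1}(I-L_{t'})(\zeta_j-\zeta_i)$. So the linearized gossip has the form

$$\sigma_i\leftarrow S_t\sigma_i+B_{tt'}(\zeta_j-\zeta_i), \tag{9}$$

and symmetrically for node $j$. None of these matrices depends on $p$.

Let $\mathcal R$ be the span of all configurations obtained by applying finitely many linearized gossips to an initial perturbation $\sigma_i=J_{t_i}\eta_i$. This space is invariant under gossips and under permutations of nodes of the same type.

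**Lemma 4.** *(i) If a finite sequence of gossips is repeated forever, starting from $\boldsymbol\sigma\in\mathcal R$, then the configuration converges to a limit that is fixed by each of those gossips.*

*(ii) If $\boldsymbol\sigma\in\mathcal R$ is fixed by all gossips, then for every $i$,*
$$O_{t_i}\sigma_i=D\chi(\theta(\tau A,0))\,\frac1N\sum_j\pi\sigma_j.$$

*Proof.* Run the protocol with data $\theta_{t_i}+\varepsilon\eta_i$, for small $\varepsilon$, under a schedule that is periodic after $k_0$. For fixed $k$, the state $\mathbf s(k)$ is differentiable in $\varepsilon$. Its derivative at $\varepsilon=0$ is the linearized trajectory $\boldsymbol\sigma(k)$.

Choose $k_1$ with $C\rho^{k_1-k_0}\le\frac12$ in (2). Then
$$\|\mathbf s(k_0)-\mathbf s(\infty)\|\le2\|\mathbf s(k_0)-\mathbf s(k_1)\|=O(\varepsilon).$$
Hence $\|\mathbf s(k)-\mathbf s(k')\|\le C'(\rho^k+\rho^{k'})|\varepsilon|$ for $k,k'\ge k_0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that $\boldsymbol\sigma(k)$ is Cauchy. The first $k_0$ gossips were arbitrary, so (i) follows by linearity.

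If the schedule is connected, then exactness and the local Lipschitz continuity of $o$ give
$$\|o(s_i(k))-\chi(\theta(\tau A,0)+\varepsilon\bar\eta)\|\le C''\rho^k|\varepsilon|.$$
Thus $O_{t_i}\sigma_i(k)\to D\chi(\theta(\tau A,0))\bar\eta$. By linearity, the formula in (ii) holds for the limit of every element of $\mathcal R$ under a cyclic schedule of all pairs. A fixed configuration is its own limit. ☐

Let $\mathcal N=\ker B_{ab}\cap\ker B_{ba}$. Write $\hat G_t$ for $G_t$ followed by the quotient map onto $\mathbb R^d/\mathcal N$.

**Lemma 5.** *Suppose that a group contains at least three nodes of each type, and that $\boldsymbol\sigma$ is fixed by all gossips within the group. Then $S_{t_i}\sigma_i=\sigma_i$ for each member $i$, and $\hat G_{t_i}\sigma_i$ is the same for all members. Conversely, a configuration that has these two properties on $\mathcal V$ and is constant on each type is fixed by all gossips.*

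*Proof.* Let $j,l$ be members of type $t$, and let $i$ be a third. Subtracting the fixed-point equations (9) for node $i$ with partners $j$ and $l$ gives $B_{tt}(\zeta_j-\zeta_l)=0$. Equation (9) for two members of the same type now gives $S_t\sigma_i=\sigma_i$. For two members of different types, it then gives $\zeta_j-\zeta_i\in\mathcal N$. The converse is immediate from (9). ☐

We also need a description of $\mathcal R$ that does not depend on $p$. Let $(\mathcal X_a,\mathcal X_b)$ be the smallest pair of subspaces such that $\operatorname{range}J_t\subset\mathcal X_t$ and such that (9) yields an element of $\mathcal X_t$ whenever $\sigma_i\in\mathcal X_t$ and $\sigma_j\in\mathcal X_{t'}$. Every element of $\mathcal R$ has its entries in these spaces.

The *type sums* of a configuration are the pair $(\sum_{t_i=a}\sigma_i,\ \sum_{t_i=b}\sigma_i)$. Let $\mathcal D$ be the span of the changes in the type sums that one gossip can cause when the entries lie in the spaces $\mathcal X_t$. Neither $\mathcal X_t$ nor $\mathcal D$ depends on $p$.

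**Lemma 6.** *The space $\mathcal R$ contains every configuration that has entries $\sigma_i\in\mathcal X_{t_i}$ and type sums in $(\operatorname{range}J_a\times\operatorname{range}J_b)+\mathcal D$.*

*Proof.* Let $\mathcal Y_t$ be the subspace of vectors $y$ such that placing $y$ and $-y$ at two nodes of type $t$, and zero elsewhere, gives an element of $\mathcal R$. It contains $\operatorname{range}J_t$. Every configuration with entries in the spaces $\mathcal Y_t$ and with zero type sums lies in $\mathcal R$.

Take $y\in\mathcal Y_t$ and $y'\in\mathcal Y_{t'}$, and place them at distinct nodes $i$ and $j$ of those types. Each type has at least three nodes, so we can make the type sums zero using other nodes. The resulting configuration lies in $\mathcal R$. Hence so does its increment $\boldsymbol\Delta$ under the gossip $\{i,j\}$, which is supported on $\{i,j\}$.

Let $l\notin\{i,j\}$ have type $t$. Subtracting from $\boldsymbol\Delta$ its image under the exchange of $i$ and $l$ shows that $\Delta_i\in\mathcal Y_t$. So the pair $(\mathcal Y_a,\mathcal Y_b)$ is closed under (9), and $\mathcal X_t\subset\mathcal Y_t$.

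The type sums of these increments span a space containing $\mathcal D$, and the type sums of initial perturbations fill $\operatorname{range}J_a\times\operatorname{range}J_b$. From the given configuration, we can therefore subtract an element of $\mathcal R$ with the same type sums. The remainder has entries in the spaces $\mathcal Y_t$ and zero type sums, so it lies in $\mathcal R$. ☐

### C. A Conservation Law with Complex Weights

Define
$$\mathcal F_t=\{y\in\mathcal X_t:S_ty=y\},\qquad \mathcal Z=\mathcal D\cap(\mathcal F_a\times\mathcal F_b),\qquad \mu_a=1+\mathrm ir,\quad \mu_b=1-\mathrm ir.$$
We extend linear maps and subspaces to complex scalars without changing notation.

**Lemma 7.** *There is a complex linear functional $\varphi$ on $\mathbb R^d/\mathcal N$ such that*

$$\mu_a\varphi(\hat G_aZ_a)+\mu_b\varphi(\hat G_bZ_b)=0\qquad\text{for all }(Z_a,Z_b)\in\mathcal Z, \tag{10}$$

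*and such that $\varphi(\hat G_ay)\ne0$ for some $y\in\mathcal F_a$.*

*Proof.* Let $\mathcal W$ be the span of the vectors $\hat G_aZ_a$ and $\hat G_bZ_b$ over all $Z\in\mathcal Z$. Its dimension is at most $d$. For complex $p$, define $\Lambda_p:\mathcal Z\to\mathcal W$ by
$$\Lambda_pZ=(N-p)\hat G_aZ_a-p\,\hat G_bZ_b.$$

First let $p$ be an integer with $3\le p\le N-3$. Perturb the data of one node of type $a$ by the direction $\delta$ of (8), and cycle through all pairs. By Lemmas 4 and 5, the limit has type sums $(J_a\delta+Z_a,Z_b)$ for some $Z\in\mathcal Z$, and all its vectors $\hat G_{t_i}\sigma_i$ are equal. The latter implies

$$\Lambda_pZ=-(N-p)\hat G_aJ_a\delta. \tag{11}$$

In particular, $\hat G_aJ_a\delta\in\mathcal W$.

Conversely, let $Z\in\mathcal Z$ be any real solution of (11). Place $(J_a\delta+Z_a)/p$ at every node of type $a$, and $Z_b/(N-p)$ at every node of type $b$. This configuration lies in $\mathcal R$ by Lemma 6, and it is fixed by all gossips by Lemma 5. Its data components sum to $\delta$, because gossips do not change data. Lemma 4(ii) and (8) give

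$$v^TO_a(J_a\delta+Z_a)=\frac{p}{N(1+r^2\tau^2)},\qquad \tau=\frac{2p}N-1. \tag{12}$$

If $Z$ is a complex solution of (11), then $\operatorname{Re}Z$ and $\operatorname{Re}Z+\operatorname{Im}Z$ are real solutions. So (12) holds for complex solutions too.

Let $p_0=\frac N2(1+\mathrm i/r)$, at which $1+r^2\tau^2=0$. Suppose that $\Lambda_{p_0}$ maps onto $\mathcal W$. Restrict all the maps $\Lambda_p$ to a subspace of $\mathcal Z$ on which $\Lambda_{p_0}$ is bijective, and solve (11) there by Cramer's rule. The left side of (12) becomes a ratio $f_1(p)/f_2(p)$ of polynomials of degree at most $d$, with $f_2(p_0)\ne0$.

By (12), the polynomial
$$N(1+r^2\tau^2)f_1(p)-p\,f_2(p)$$
vanishes at every integer $p\in[3,N-3]$ with $f_2(p)\ne0$. There are at least $N-5-d\ge d+3$ such integers, and the degree is at most $d+2$. So the polynomial is identically zero. But its value at $p_0$ is $-p_0f_2(p_0)\ne0$, a contradiction.

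Therefore some nonzero functional $\varphi$ on $\mathcal W$ annihilates the range of $\Lambda_{p_0}$. Extend it arbitrarily to the whole quotient space. Multiplying $\varphi\Lambda_{p_0}=0$ by $2\mathrm ir/N$ gives (10). Since $\varphi\ne0$ on $\mathcal W$, one of the two terms in (10) is nonzero for some $Z$, and then both are. Take $y=Z_a$. ☐

### D. The Destabilizing Schedule

*Proof of Proposition 2.* Write $N=6q+6+e$ with $1\le e\le6$. Form groups $\mathcal V_1,\dots,\mathcal V_q$, each with three nodes of each type. The remaining group $\mathcal V_0$ has $3+e$ nodes of type $a$ and three of type $b$.

Define the *mass* of a group as $\sum_i\mu_{t_i}$ and its *charge* as $\sum_i\mu_{t_i}\varphi(\hat G_{t_i}\sigma_i)$, where both sums run over the group. Its *level* $\xi_j$ is the charge divided by the mass. The mass of $\mathcal V_j$ is $6$ for $j\ge1$, and the mass of $\mathcal V_0$ is $6+e+\mathrm ier$.

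By Lemma 4(i), the powers of one cycle through all pairs in $\mathcal V_0\cup\mathcal V_j$ converge on $\mathcal R$ to a linear map $\Pi_j$. Call $\boldsymbol\sigma\in\mathcal R$ *calm* if $\sigma_i\in\mathcal F_{t_i}$ for all $i$.

Let $\boldsymbol\sigma$ be calm. By Lemma 5, $\Pi_j\boldsymbol\sigma$ is calm, and the groups $\mathcal V_0$ and $\mathcal V_j$ have equal levels in it. The other groups are unchanged. The type sums change by an element of $\mathcal D$ that also lies in $\mathcal F_a\times\mathcal F_b$, so the total charge is conserved by (10). Consequently, $\Pi_j$ replaces both $\xi_0$ and $\xi_j$ by

$$\gamma\xi_0+(1-\gamma)\xi_j,\qquad \gamma=\frac{6+e+\mathrm ier}{12+e+\mathrm ier}. \tag{13}$$

This $\gamma$ is nonreal, and $|\gamma|<1$. Choose $N_1(r)$ so that, whenever $N\ge N_1(r)$, Lemma 3 applies to this $q$ for all six values of $e$. Let $\lambda$ be the root that it provides.

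Consider the levels $\xi_0=1$ and $\xi_j=\lambda^{j-q}$ for $1\le j\le q$. When $\Pi_1,\dots,\Pi_q$ are applied in order, the $j$th application of (13) produces $\lambda^j$. So $\Pi=\Pi_q\cdots\Pi_1$ multiplies these levels by $\lambda^q$. Since the total charge is conserved and $\lambda^q\ne1$, their total charge is zero.

These levels are realized by a calm configuration. Place a suitable multiple of the vector $y$ from Lemma 7 at one node of type $a$ in each group, and zero elsewhere. The multiples sum to zero, so the configuration lies in $\mathcal R$ by Lemma 6. It follows that $\Pi$ has spectral radius greater than $1$ on $\mathcal R$.

Finally, replace each $\Pi_j$ by a sufficiently high power of the cycle that defines it. Eigenvalues are continuous, so the resulting finite sequence of gossips still has spectral radius greater than $1$ on $\mathcal R$. Repeating it forever gives a connected periodic schedule that contradicts Lemma 4(i). ☐

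### E. Counting Dimensions

We use the Borsuk-Ulam theorem [16]: a continuous map from the sphere $S^{j}$ to $\mathbb R^d$, with $d\le j$, takes the same value at some pair of antipodal points.

**Theorem 2.** *Fix one of the four classes, $r>0$, and $N\ge N_1(r)$. Suppose that a protocol of width $d$ solves the class on $N$ nodes, at least for data in an open set containing $\{\theta(A,x):\|A\|+\|x\|=r\}$. Then*

$$d\ge\min\Big\{d^*,\ \frac{N-7}2\Big\}.$$

*In particular, for $N\ge\max\{N_1(1),\,2d^*+6\}$, the least width of a protocol that solves the class on $N$ nodes is exactly $d^*$.*

*Proof.* Suppose that $d\le d^*-1$ and $N\ge2d+8$. The set $\|A\|+\|x\|=r$ is a centrally symmetric sphere of dimension $d^*-1$. The map $(A,x)\mapsto g(\iota(\theta(A,x)))$ is continuous from this sphere to $\mathbb R^d$. So there are data $\theta(A,x)$ and $\theta(-A,-x)$ with the same message.

Any network made of these two types stays in its initial state. Exactness in the two networks that contain only one type shows that the outputs are $x$ and $-x$, respectively. Exactness in a mixed network then gives $x=-x$. Hence $x=0$ and $\|A\|=r$.

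In Class 1 this is impossible, because $A=0$. In Classes 2–4 it contradicts Proposition 2. The last claim follows by combining the bound with Theorem 1. ☐

*Remark 2.* Proposition 2 also rules out protocols in small dimensions. Consider gradient tracking in gossip form,
$$x_i^+=\tfrac12(x_i+x_j)-\alpha y_i,\qquad y_i^+=\tfrac12(y_i+y_j)+M_i(x_i^+-x_i),$$
started from $x_i=M_i^{-1}c_i$ and $y_i=0$. Its initial message depends only on the local solution, so it cannot distinguish $\theta_a$ from $\theta_b$. Already for $n=2$, any $r>0$, and $N\ge\max\{N_1(r),16\}$, it fails Definition 2 near these data for every constant $\alpha$, even one tuned to $N$.

*Remark 3.* Theorem 2 applies to any larger class, including nonlinear ones, that contains the relevant quadratic or affine problems. The matching upper bounds are proved only for the four classes of Section II. We do not know the least width for general nonlinear strongly monotone equations.

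## VI. Conclusion

We have determined the least message width of smooth, anonymous gossip protocols on large networks for four problem classes, under the rest, settling, and exactness requirements of Definition 2. For quadratic minimization with identical equality constraints, one number per free variable suffices. Summed private constraints, saddle points, and general monotone linear equations each require additional numbers, one for every independent direction of rotational coupling, and Cascaded Elimination attains these counts. Within this model, therefore, the restriction to identical constraints in [2] is what makes short messages possible. When private constraints enter through their sum, no choice of stepsize, update rule, or private memory can keep the messages equally short.
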